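# ZeroOut: A Square-Root Law for Perfectly Balanced Two-Step Flows of Unit Transfers

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a dense flow of money through a bank, must some dense part of it look perfectly laundered? The FlowScope metric rewards flow density and charges a rate $\lambda$ for imbalance at middle accounts. It measures imbalance only inside the chosen subset, so choosing the subset can create balance. We determine the extent of this effect for one middle layer.

Suppose all transfers have unit amount, and the densest flow among $n$ accounts has density $d$. Then for every $\lambda\ge1$, some subset scores $\Omega((d/\lambda+\sqrt d)/\log n)$. The $\sqrt d$ term comes from a subset in which every middle account is *exactly* zeroed out. The bound is tight up to logarithmic factors. We also show that the density needed to force a zeroed-out subset of any fixed density above 4 is $(\log n)^{1+o(1)}$. The square-root guarantee extends to bounded integer amounts when the flow is sufficiently dense.

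## Introduction

When a detector reports a dense flow whose middle accounts pass on exactly what they receive, how much does that balance tell us?

FlowScope (Li et al. 2020) is built on two traits of money laundering (ML): transfers are dense, and middle accounts are zeroed out. The second trait is meant to separate fraudsters from busy honest customers. However, the metric counts only transfers inside the reported subset. An account that keeps half of its income appears zeroed out once half of its payers are omitted.

Balancing many accounts at once is much harder. A subset is made of accounts, so omitting one payer changes the balance of every account that it pays. It is not obvious that high density forces any dense balanced subset.

We show that it does, and we quantify the loss. For one middle layer and unit amounts, our main results are:

- **Square-root law:** A flow of density $d$ forces an exactly zeroed-out subset of density $\Omega(\sqrt d/\log n)$. If all inner accounts have degree $O(d)$, the logarithm disappears, and $\sqrt d$ is tight up to a constant (Theorems 1 and 4).
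- **Effect of the penalty:** For $1\le\lambda\le\sqrt{d/512}$, the penalty lowers the best score by a factor $O(\lambda\log n)$, and this factor is attained. Beyond $\lambda\approx\sqrt d$, raising $\lambda$ changes the worst case only by logarithmic factors (Theorems 2 and 4).
- **Threshold:** For fixed $\eta>0$ and large $n$, density $(\ln n)^{1+\eta}$ forces zeroed-out subsets of any fixed density. Some graphs of density $\Omega(\log n/\log\log n)$ have none denser than 4 (Theorems 3 and 5).

These are worst-case statements about the optimum of the metric. They do not describe the output of a particular search heuristic, and the constants are not optimized.

## Related Work

Fraudar (Hooi et al. 2016) detects fraud by subgraph density. FlowScope (Li et al. 2020) introduced the flow metric studied here, and CubeFlow (Sun et al. 2021) extended it to coupled tensors. (Fu et al. 2023) observed zeroed-out ML accounts on Ethereum. (Jiang et al. 2026) gave hardness and approximation results for a densest-flow query based on maximum flow. However, these works study how to detect a suspicious flow. To our knowledge, how much balance is forced by density alone has not been studied.

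The closest mathematical question is the Erdős–Sauer problem: which average degree forces an $r$-regular subgraph? For fixed $r\ge3$, (Pyber 1985) proved the bound $O(\log n)$. The answer is $\Theta(\log\log n)$, by (Pyber, Rödl, and Szemerédi 1995) and (Janzer and Sudakov 2023), and (Chakraborti et al. 2024) determined the dependence on $r$. However, that problem allows deleting edges, which would make ours trivial. For induced subgraphs, (Alon, Krivelevich, and Sudakov 2008) studied near-regularity, while (Scott 1992) and (Ferber and Krivelevich 2022) studied degree parity. Those induced results seek many vertices rather than high density.

We borrow several ideas. Lemma 2 is a randomized version of the classical pigeonhole argument on prefix sums, as in (Lambert 1987). Correcting degrees through private neighbors, as in Lemma 4, is standard in the work on parity. Theorem 5 follows (Pyber, Rödl, and Szemerédi 1995) in giving each node on one side a random neighbor in each of many classes.

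## Problem Formulation

Let $G$ be a transfer graph on $n$ accounts: sources $X$, inner accounts $W$, and destinations $Y$. Edges go from $X$ to $W$ and from $W$ to $Y$, and carry positive amounts of at most $\omega$. We say that $G$ has *unit amounts* if every edge carries 1.

For $v\in W$, let $a_v(A)$ be the amount that $v$ receives from $A\subseteq X$, and let $c_v(C)$ be the amount that it sends to $C\subseteq Y$.

**Definition 1** (Anomalousness; Li et al. 2020). *For a nonempty subset $S=A\cup M\cup C$ with $M\subseteq W$,*

$$g_\lambda(S)=\frac1{|S|}\sum_{v\in M}\Big(\min\{a_v(A),c_v(C)\}-\lambda\,|a_v(A)-c_v(C)|\Big).\tag{1}$$

We call $g_0(S)$ the *density* of $S$, and write $\rho_\lambda=\max_S g_\lambda(S)$.

**Definition 2** (Zeroed-out subset). *$S$ is zeroed out if $a_v(A)=c_v(C)$ for every $v\in M$. The largest density of a zeroed-out subset is $\rho_\infty$.*

A zeroed-out subset pays no penalty, so $\rho_\lambda\ge\rho_\infty$ for every $\lambda$. We assume throughout that $d=\rho_0$ is positive.

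**Problem 1** (Forced balance). ***Given*** *the density $d$ of the densest flow and a rate $\lambda\in[1,\infty]$,*

***Find:*** *the largest lower bound on $\rho_\lambda$,*

***Such that:*** *it holds however unbalanced the inner accounts are.*

Table 1: Notations and symbols

| Symbol | Interpretation |
|---|---|
| $d=\rho_0$ | Largest density of a subset |
| $\rho_\lambda$ | Best score at imbalance cost rate $\lambda$ |
| $\rho_\infty$ | Largest density of a zeroed-out subset |
| $\omega$ | Upper bound on the amount of an edge |
| $\Delta$ | Largest weighted in-degree or out-degree in $W$ |
| $L$ | $1+\ln(\Delta/d)$, which is $O(\log n)$ for unit amounts |

**Example 1** (Balance by selection). *Let $m$ inner accounts each receive one unit from the same $2m$ sources and send one unit to the same $m$ destinations. Every inner account keeps half of its income. Omitting $m$ sources nevertheless leaves a zeroed-out subset of density $m/3$.*

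Some condition on amounts is necessary. A single path with amounts $\omega$ and $\omega-1$ has $d=(\omega-1)/3$ and $\rho_\infty=0$.

## Proposed algorithm: ZeroOut

Our basic tool is the sampler in Alg. 1. It takes inner accounts $R$ with in-degrees near $\alpha$ and out-degrees near $\beta$. It thins both sides to a common scale $T\le\min\{\alpha,\beta\}$, and keeps the accounts that happen to balance. One run takes linear time.

```
Algorithm 1: ZeroOut
   Input: sources A0, inner accounts R, destinations C0; α, β, T, r
   Output: a zeroed-out subset (possibly empty)
1  give each node of A0 ∪ C0 an independent uniform label in [0,1]
2  draw x, x' from [0, T/α] and y, y' from [0, T/β], uniformly
       and independently
3  A ← nodes of A0 with label between x and x'
4  C ← nodes of C0 with label between y and y'
5  M ← { v in R : a_v(A) = c_v(C) ≥ 2r }
6  return A ∪ M ∪ C
```

Because each window has two random endpoints, exact balance follows from a collision between two identically distributed integers. Its probability can therefore be bounded without knowing the arithmetic structure of the amounts.

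## Theoretical Analysis

We first give three lemmas and then the bounds that follow from them. All proofs are in the supplement at the end of the paper.

Let $S_0=A_0\cup M_0\cup C_0$ have density $d$. Write $s=|S_0|$, $a_v=a_v(A_0)$ and $c_v=c_v(C_0)$.

**Lemma 1.** *After reversing all edges if necessary, there is $M_1\subseteq M_0$ such that $d\le c_v\le a_v\le\Delta$ for all $v\in M_1$, and $\sum_{v\in M_1}c_v\ge ds/2$.*

**Lemma 2.** *Let the amounts be integers, $r\ge\omega$, $T=700r\omega$ and $\alpha\ge\beta\ge T$. Let $A'\subseteq X$, $R\subseteq W$ and $C'\subseteq Y$ satisfy $a_v(A')\in[\alpha,3\alpha]$ and $c_v(C')\in[\beta,3\beta]$ for all $v\in R$. If*
$$\beta|R|>14T^2(|A'|+|C'|),$$
*then $\rho_\infty\ge r$.*

**Lemma 3.** *Let $0<\epsilon\le1/2$ and $d\ge32\omega/\epsilon^2$. There are $A\subseteq A_0$ and $R\subseteq M_1$ such that $(1-\epsilon)c_v\le a_v(A)\le c_v$ for all $v\in R$, and $\sum_{v\in R}c_v\ge\epsilon ds/(8L)$.*

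Lemma 2 is the guarantee of ZeroOut and gives exact balance. Lemma 3 gives approximate balance at a smaller cost.

**Theorem 1** (Square-Root Law). *If the amounts are integers and $d\ge(11000\,\omega^2L)^2$, then*
$$\rho_\infty\ge\frac{\sqrt d}{11000\,\omega L}.$$
*For unit amounts, $\rho_\infty\ge\sqrt d/(33000L)$ with no condition on $d$.*

**Theorem 2** (Bounding the Penalty). *For arbitrary real amounts, if $\lambda\ge1$ and $d\ge512\lambda^2\omega$, then $\rho_\lambda\ge d/(64\lambda L)$. For unit amounts and every $\lambda\in[1,\infty]$,*
$$\rho_\lambda\ge\frac{10^{-6}}{L}\Big(\frac d\lambda+\sqrt d\Big).\tag{2}$$

Formula (2) applies to honest banks too. If an alarm threshold on the optimal score lies below it, density alone triggers the alarm.

When $L$ has order $\log n$, Theorem 1 becomes useful only at densities of order $\log^2 n$. It pays one logarithm to fix the in-degree scale and another to fix the out-degree scale. We now remove almost all of one logarithm by balancing many scales together.

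For unit amounts, let $\Gamma(v)$ be the set of all neighbors of $v\in W$, and let $t_v=|\Gamma(v)|$. The *level* of $v$ is $\lfloor\log_2t_v\rfloor$. Write $t(R)=\sum_{v\in R}t_v$ and $\Gamma(R)=\bigcup_{v\in R}\Gamma(v)$. Given $\epsilon$ and $K$, a nonempty $R\subseteq W$ is a *$(D,J)$-system* if:

- $t(R)\ge D|\Gamma(R)|$, and $R$ occupies at most $J$ levels;
- every $v\in R$ has $t_v\ge K$, and its in-degree and out-degree differ by at most $\epsilon t_v$;
- $t_{v'}\le t_v/K$ whenever $v,v'\in R$ and $v'$ has a lower level than $v$.

**Lemma 4.** *Let $r\ge1$, let $B\ge2$ be an integer, and let $D\ge160r$. Put $\gamma=4^{-80Br}/(4D)$, and suppose $\epsilon\le\gamma/2$ and $K\ge400BD/\gamma^2$. If there is a $(D,J)$-system, then $\rho_\infty\ge r$ or there is a $(D/(4000r),\lceil J/B\rceil)$-system.*

The loss $4000r$ does not depend on $B$. Levels can therefore be removed much faster than density is lost.

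**Theorem 3** (Threshold). *For every $r\ge1$ and $\eta>0$, every sufficiently large graph with unit amounts and $d\ge(\ln n)^{1+\eta}$ has $\rho_\infty\ge r$.*

## Worst-Case Graphs

We evaluate the bounds through two questions: whether the square-root law is tight, and whether the threshold is tight.

### Tightness of the square-root law (Q1)

**Theorem 4** (Graphs That Resist Balancing). *Let $b\ge2$ and $h\ge1$ be integers, and let $1\le\lambda<\infty$. There is a graph with unit amounts, $n\le3\cdot2^hb^4$, $b^2/3\le d\le b^2$ and $L\le3h$, such that*
$$\rho_\infty\le30b,\qquad \rho_\lambda\le\frac{240\,b^2}{\lambda h}+30b(1+\ln b).$$

With $h=1$ we get $L\le3$, $\rho_\infty\le52\sqrt d$ and $\rho_\lambda=O(d/\lambda+\sqrt d\log d)$. For bounded $L$, bound (2) is thus tight up to a constant at $\lambda=\infty$, and up to $O(\log d)$ for every $\lambda$.

Next take $h\ge\max\{7,\log_2\lambda\}$ and $b=\lceil\lambda h\rceil^2$. Then $\log n=O(h)$, $d\ge512\lambda^2$ and $\rho_\lambda=O(d/(\lambda\log n))$. So the first bound of Theorem 2 is attained up to a constant, including its logarithm.

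### Tightness of the threshold (Q2)

**Theorem 5** (Density Without Balance). *For all large $n$, there is a graph with unit amounts, $n$ accounts and $d=\Omega(\log n/\log\log n)$, such that $\rho_\lambda\le4$ for every $\lambda\in[1,\infty]$.*

Together with Theorem 3, this shows that for unit amounts and each fixed $r>4$, the density needed to force $\rho_\infty\ge r$ is $(\log n)^{1+o(1)}$.

## Conclusion

For two-step flows of unit transfers, the first trait of ML partly implies the second. Up to logarithmic factors, density $d$ forces a score of $d/\lambda+\sqrt d$ and no more. Exactly zeroed-out subsets of large constant density become unavoidable at density $(\log n)^{1+o(1)}$. The sharp dependence on the amount $\omega$, the $o(1)$ term, and longer transfer chains remain open.

## Supplement: Proofs

We use two standard inequalities.

- **Chernoff:** A sum of independent variables in $[0,\omega]$ with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/(8\omega)}$.
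- **Efron–Stein:** If changing the $i$-th of several independent inputs changes a function by at most $k_i$, then its variance is at most $\sum_i k_i^2$.

### Proof of Lemma 1

If some $v\in M_0$ had $\min\{a_v,c_v\}<d$, deleting it would raise the density above $d$. So all these minima are at least $d$, and they sum to $ds$. Either the accounts with $a_v\ge c_v$ or those with $a_v\le c_v$ supply at least half of the sum. Reversing all edges exchanges the two cases and preserves (1). ∎

### Proof of Lemma 2

Run Alg. 1 on $A',R,C'$. Put $P=T/\alpha$ and $Q=T/\beta$, so that $P\le Q\le1$. Fix $v\in R$. Let $F(p)$ be the amount that $v$ receives from sources with label at most $p$. Define $H(q)$ likewise for destinations.

*Balance is likely enough.* Given the labels, $F(x)-H(y)$ and $F(x')-H(y')$ are independent and identically distributed on at most $F(P)+H(Q)+1$ integers. They coincide with probability at least the reciprocal of that number. When they do, $a_v(A)=c_v(C)$. Since $\mathbb E[F(P)+H(Q)]\le6T$, Jensen's inequality gives
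$$\Pr[a_v(A)=c_v(C)]\ge\frac1{7T}.$$

*Balance at a small value is less likely.* The length $|x-x'|$ has probability density at most $2/P$. Given that it equals $p$, the amount $a_v(A)$ is distributed as $F(p)$. Applying Chernoff when $p\,a_v(A')\ge4r$, we get
$$\Pr[a_v(A)<2r]\le\frac2P\int_0^1\Pr[F(p)<2r]\,dp\le\frac2P\cdot\frac{4r+8\omega}{\alpha}\le\frac{24r}T.$$

The account $v$ has $k\ge\beta/\omega$ neighbors in $C'$, and their labels cut $[0,1]$ into $k+1$ gaps. Given the order of the labels, each gap has expected length $1/(k+1)$, and $H$ takes a given value $t$ on at most one gap. Hence
$$\Pr[c_v(C)=t]\le\frac2Q\int_0^1\Pr[H(q)=t]\,dq\le\frac{2\omega}T.$$
The two sides are independent, so
$$\Pr[a_v(A)=c_v(C)<2r]\le\frac{48r\omega}{T^2}\le\frac1{14T}.$$

It follows that $\Pr[v\in M]\ge1/(14T)$, and
$$\mathbb E|M|\ge\frac{|R|}{14T}>Q(|A'|+|C'|)\ge\mathbb E(|A|+|C|).$$
Some outcome therefore has $|M|>|A|+|C|$. It is zeroed out and has density at least $2r|M|/(2|M|)=r$. ∎

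### Proof of Lemma 3

Draw $p$ from $[e^{-L},1]$ with probability density $1/(pL)$. Then put each node of $A_0$ in $A$ independently with probability $p$.

For $v\in M_1$, consider the interval
$$I_v=\frac{c_v}{a_v}\Big[1-\frac{3\epsilon}4,\;1-\frac\epsilon4\Big].$$
It lies in $[e^{-L},1]$, because $d/\Delta\le c_v/a_v\le1$ and $e^{-L}=d/(e\Delta)$. Its probability is at least $\epsilon/(2L)$.

Given $p\in I_v$, the amount $a_v(A)$ has mean $pa_v$ and variance at most $\omega c_v$. By Chebyshev, it deviates from its mean by more than $\epsilon c_v/4$ with probability at most $16\omega/(\epsilon^2c_v)\le1/2$.

So $(1-\epsilon)c_v\le a_v(A)\le c_v$ with probability at least $\epsilon/(4L)$. Let $R$ be the set of such $v$. By Lemma 1, $\mathbb E\sum_{v\in R}c_v\ge\epsilon ds/(8L)$. ∎

### Proof of Theorem 1

Let $r=\sqrt d/(11000\,\omega L)$, so that $r\ge\omega$. Then $T=700r\omega\le\sqrt d/(15L)\le d$.

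Partition $M_1$ according to the ranges $[2^id,2^{i+1}d)$ that contain $a_v$ and $c_v$. There are at most $4L^2$ classes, so some class $R$ has $\sum_{v\in R}c_v\ge ds/(8L^2)$. Let its ranges be $[\alpha,2\alpha)$ and $[\beta,2\beta)$. Then $\alpha\ge\beta\ge d\ge T$, and
$$\beta|R|>\frac{ds}{16L^2}\ge14T^2s.$$
Lemma 2, applied to $A_0,R,C_0$, gives $\rho_\infty\ge r$.

For unit amounts, the remaining case is $r<1$. Any two-edge path is then zeroed out with density $1/3>r/3$. ∎

### Proof of Theorem 2

Apply Lemma 3 with $\epsilon=1/(4\lambda)$. In the subset $A\cup R\cup C_0$, each $v\in R$ contributes at least $(1-\epsilon-\lambda\epsilon)c_v\ge c_v/2$ to the sum in (1). The subset has at most $s$ nodes, so its score is at least $d/(64\lambda L)$.

For unit amounts with $d\ge512\lambda^2$, combine this with Theorem 1 to get (2). Otherwise $d/\lambda+\sqrt d\le24\sqrt d$, and Theorem 1 alone gives (2). ∎

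### Proof of Lemma 4

Let $R$ be the system. Put $\delta=80r/D\le1/2$ and $q=1/(10\delta)$.

A neighbor $u$ of $v\in R$ is *usable for $v$* if $u$ has at most $BD$ neighbors in $R$, at most $q$ of which are on the level of $v$. Call $v$ *flexible* if it has at least $t_v/D$ usable neighbors, and *rigid* otherwise.

**Case 1: rigid accounts supply at least half of $t(R)$.** Discard each level on which rigid accounts supply less than a quarter of the level's total degree. The rigid accounts on the other levels supply at least $t(R)/4$. Split those levels into $B$ groups of at most $\lceil J/B\rceil$ levels. The set $R'$ of rigid accounts in some group has $t(R')\ge t(R)/(4B)$.

Every node of $\Gamma(R')$ is of at least one of three kinds:

- It has more than $BD$ neighbors in $R$. There are at most $t(R)/(BD)\le4t(R')/D$ such nodes.
- It has more than $q$ neighbors in $R$ on one of the chosen levels. These levels have total degree at most $4t(R')$, so there are at most $4t(R')/q=3200r\,t(R')/D$ such nodes.
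- It is usable for some $v\in R'$. There are at most $t(R')/D$ such nodes.

Thus $|\Gamma(R')|\le4000r\,t(R')/D$, and $R'$ is the required system.

**Case 2: flexible accounts supply at least half of $t(R)$.** Sample each account of $R$ independently with probability $\delta$. For a sampled $v$, define its *private set* $P_v$ to consist of those neighbors that have no other sampled neighbor on the same or a lower level. Private sets are disjoint. Moreover, $\Gamma(v)$ can meet another private set $P_{v'}$ only if $v'$ has a lower level than $v$.

*Step 1: private sets are large.* Condition on a flexible $v$ being sampled. Each of its usable neighbors has another sampled neighbor on the level of $v$ with probability at most $\delta q=1/10$. By Markov, with probability at least $4/5$, the set $U$ of usable neighbors for which this does not happen has size at least $t_v/(2D)$.

Fix such an outcome on this level, and sample the lower levels. Since $1-\delta\ge4^{-\delta}$,
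$$\mathbb E|U\cap P_v|\ge(1-\delta)^{BD}|U|\ge2\gamma t_v.$$
Efron–Stein, with $v'$ ranging over the lower levels, gives
$$\operatorname{Var}|U\cap P_v|\le\sum_{v'}|\Gamma(v')\cap U|^2\le\frac{t_v}K\cdot BD\,t_v.$$
By Chebyshev, the overall probability that $|P_v|<\gamma t_v$ is at most $1/5+1/400$.

*Step 2: corrections without bias.* We assign signs $\chi_u=\pm1$ to $\Gamma(R)$, and select $u$ when $\chi_u=1$. Let $\sigma_u=1$ for sources and $\sigma_u=-1$ for destinations.

First give independent fair signs to the nodes outside all private sets. Then process the sampled accounts in order of increasing level. When $v$ is reached, its undecided neighbors are exactly $P_v$. Let $\Sigma_v^X$ and $\Sigma_v^Y$ be the sums of the signs of its decided sources and destinations. The account is balanced exactly when
$$\sum_{u\in P_v}\sigma_u\chi_u=-E_v,\qquad E_v=\sum_{u\in\Gamma(v)}\sigma_u+\Sigma_v^X-\Sigma_v^Y.\tag{3}$$
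Since $E_v\equiv|P_v|\pmod2$, equation (3) is solvable whenever $|E_v|\le|P_v|$.

If (3) is solvable, take a solution that selects as many nodes as possible. Otherwise take arbitrary signs on $P_v$. In both cases, **flip all signs on $P_v$ with probability $1/2$**, using a fresh coin. This sacrifices half of the corrections, but prevents them from biasing later accounts.

Fix the sample. Then $\Sigma_v^X$ is a sum of terms, one for each initial sign and each earlier private set. Each term has mean zero given the preceding choices. The terms involve disjoint parts of $\Gamma(v)$, each of size at most $t_v/K$. Hence $\mathbb E[(\Sigma_v^X)^2]\le t_v^2/K$, and the same holds for $\Sigma_v^Y$. By Chebyshev,
$$|\Sigma_v^X|,\ |\Sigma_v^Y|\le\gamma t_v/4\tag{4}$$
except with probability at most $32/(K\gamma^2)\le1/400$.

*Step 3: counting the flow.* Call a sampled flexible account $v$ *successful* if $|P_v|\ge\gamma t_v$, (4) holds, and its signs are not flipped. Each flexible account is successful with probability at least $\delta/4$.

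For a successful $v$ we have $|E_v|\le\gamma t_v\le|P_v|$. So $v$ is balanced, and no later step changes its neighbors. Its solution selects all sources or all destinations of $P_v$, since otherwise one of each could be added. Counting on that side, its flow $f_v$ satisfies
$$f_v\ge\frac12\Big(\frac{(1-\epsilon)t_v}2-\frac{\gamma t_v}4\Big)\ge\frac{t_v}5.$$
As $t_v\ge K\ge10r$, we have $f_v-r\ge t_v/10$. Let $M$ be the set of successful accounts. Then
$$\mathbb E\sum_{v\in M}(f_v-r)\ge\frac\delta4\cdot\frac1{10}\cdot\frac{t(R)}2=\frac{r\,t(R)}D\ge r|\Gamma(R)|.$$
For some outcome, therefore, $\sum_{v\in M}f_v\ge r(|M|+|\Gamma(R)|)$. Then $M$ and the selected nodes form a zeroed-out subset of density at least $r$. ∎

### Proof of Theorem 3

We may assume $\eta\le1$. Put $\ell=\ln n$ and $D_0=\ell^{\eta/4}$, and fix an integer $B$ with $B^{\eta/8}\ge4000r$. Set
$$\gamma_0=\frac{4^{-80Br}}{4D_0},\qquad\epsilon=\frac{\gamma_0}2,\qquad K=\frac{400BD_0}{\gamma_0^2}.$$
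Then $\epsilon=\Theta(\ell^{-\eta/4})$ and $K=\Theta(\ell^{3\eta/4})$, with constants depending on $r$ and $\eta$. For large $n$ we have $d\ge\max\{K,32/\epsilon^2\}$ and $L\le1+\ell$.

Apply Lemma 3, and work in the subgraph induced by $A\cup R\cup C_0$. Let $w=\lceil\log_2K\rceil+1$. Keep only the residue class of levels modulo $w$ that has the largest total degree. Degrees on distinct remaining levels differ by a factor of at least $K$. For the remaining set $R$,
$$\frac{t(R)}{|\Gamma(R)|}\ge\frac{\epsilon d}{8Lw}=\Omega\Big(\frac{\ell^{3\eta/4}}{\log\ell}\Big),$$
which exceeds $D_0$ for large $n$. There are at most $2\ell$ levels. So $R$ is a $(D_0,B^k)$-system, where $k=\lceil\log_B(2\ell)\rceil$.

Apply Lemma 4 up to $k$ times. The density parameter never falls below
$$D_k=\frac{D_0}{(4000r)^k}\ge\frac{\ell^{\eta/8}}{8000r},$$
which tends to infinity. The conditions on $\epsilon$ and $K$ only weaken as $D$ decreases, so each application is valid. Either we obtain $\rho_\infty\ge r$, or we reach a $(D_k,1)$-system $R$ on a single level $j$.

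In the latter case, put $\alpha=\beta=0.4\cdot2^j$. Since $\epsilon\le0.2$, all in-degrees and out-degrees of $R$ lie in $[\beta,3\beta]$. For large $n$ we have $\beta\ge K/5\ge700r$, and
$$\beta|R|\ge t(R)/5\ge D_k|\Gamma(R)|/5>14(700r)^2|\Gamma(R)|.$$
Lemma 2 gives $\rho_\infty\ge r$. ∎

### Proof of Theorem 4

*Construction.* Let $|X|=2^hb^2$, $N=b|X|$ and $|W|=|Y|=Nb$. Divide $Y$ into $N$ *blocks* of $b$ accounts, and divide the blocks into $b$ equal groups. Each $v\in W$ makes the following choices independently:

- It picks a uniform block in each group, and pays one unit to every account in those blocks.
- It picks $k\in\{b^2+1,\dots,2^hb^2\}$ with probability proportional to $1/k$, and receives one unit from each member of a uniform $k$-subset of $X$.

Every inner account has out-degree $b^2$ and a larger in-degree. Hence $d\le b^2$, and the whole graph has density at least $b^2/3$. The bounds on $n$ and $L$ follow.

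*Two estimates.* Fix $A\subseteq X$ and $t\ge1$, and order $X$ at random. Let $\pi_k$ be the probability that the first $k$ nodes contain exactly $t$ members of $A$. By symmetry, $(t/k)\pi_k$ is the probability that the $t$-th member of $A$ is in position $k$. So $\sum_k\pi_k/k\le1/t$. The normalizing sum of the weights $1/k$ is at least $h/2$, which gives
$$\Pr[a_v(A)=t]\le\frac2{ht}.\tag{5}$$

Fix $C\subseteq Y$ of size $m\ge1$, and put $z=m/N$ and $\xi_v=c_v(C)/b$. The variable $\xi_v$ is a sum of independent variables in $[0,1]$ and has mean $z$. Thus
$$\mathbb E\,w^{\xi_v}\le e^{z(w-1)}\qquad(w\ge1).\tag{6}$$
It depends on $C$ only through the *profile* of $C$, which lists the number of members in each block. There are at most $\binom{N+m}m$ profiles of size $m$.

*Reduction.* We treat $\lambda=\infty$ and finite $\lambda$ together. For $\lambda=\infty$, call $v$ *matched* if $a_v(A)=c_v(C)$. For finite $\lambda$, call it matched if its term in (1) is positive. The latter requires $a_v(A)>c_v(C)/2$ and $|a_v(A)-c_v(C)|<c_v(C)/\lambda$.

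Let $\theta=1+8b/(\lambda h)$. Put $\kappa=30$ if $\lambda=\infty$, and $\kappa=30(\theta+\ln b)$ otherwise. Given $c_v(C)=c\ge\kappa b$, estimate (5) bounds the probability of being matched by
$$\Big(\frac{2c}\lambda+1\Big)\frac4{hc}\le\frac\theta b.\tag{7}$$

Let $Z_v=\xi_v$ if $v$ is matched and $\xi_v\ge\kappa$, and let $Z_v=0$ otherwise. The sum in (1) is at most $\kappa b|M|+b\sum_{v\in W}Z_v$, where for $\lambda=\infty$ we consider only zeroed-out subsets. So $\rho_\lambda\le\kappa b$, which is the claim, provided that
$$\sum_{v\in W}Z_v\le\kappa|C|\quad\text{for all }A\text{ and }C.\tag{8}$$
For fixed $A$ and $C$ the $Z_v$ are independent. We bound the probability that (8) fails in three cases.

**Case $z\le1$.** Let $w=\sqrt{e/z}$. By (6),
$$\mathbb E\big[w^{\xi_v}\mathbf 1_{\xi_v\ge\kappa}\big]\le w^{-\kappa}\,\mathbb E\,w^{2\xi_v}\le(z/e)^{\kappa/2}e^e\le z^2.$$

If $z\le1/b$, replace $Z_v$ by its upper bound $\xi_v\mathbf 1_{\xi_v\ge\kappa}$, which does not depend on $A$. Then $\mathbb E\,w^{\sum Z_v}\le e^{Nbz^2}\le e^m$.

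If $z>1/b$, then (7) gives $\mathbb E\,w^{\sum Z_v}\le e^{\theta Nz^2}\le e^{\theta m}$. Here there are $2^{|X|}\le2^m$ choices of $A$.

In both situations there are at most $(2e/z)^m$ profiles. Since $\kappa\ge30\theta$, Markov and a union bound give, at size $m$, a failure probability of at most
$$\Big(\frac{4e^{1+\theta}}z\,(z/e)^{\kappa/2}\Big)^m\le(4e^{-13})^m.$$

**Case $z>1$ and $\lambda=\infty$.** Let $\tau=\ln(ez)/(2z)\le1/2$. By (6), $\mathbb E\,e^{\tau\xi_v}\le ez$. Using (5) and $e^x-1\le xe^x$,
$$\mathbb E\big[e^{\tau Z_v}-1\big]\le\mathbb E\Big[\frac{2(e^{\tau\xi_v}-1)}{b\,\xi_v}\mathbf 1_{\xi_v>0}\Big]\le\frac{2e\tau z}b.$$
A fixed pair $(A,C)$ thus fails with probability at most $e^{-(30-2e)\tau m}\le(ez)^{-12N}$. There are at most $2^N$ sets $A$, at most $(2ez)^N$ profiles of size $m$, and at most $Nb$ sizes. The total failure probability is at most $Nb\,(4e^{-11})^N$.

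**Case $z>1$ and $\lambda<\infty$.** Let $\tau=1/(2z)$. By (6) and (7), $\mathbb E\,e^{\tau Z_v}\le1+e\theta/b$. A fixed pair fails with probability at most $e^{(e\theta-\kappa/2)N}\le b^{-15N}$. There are at most $2^N(b+1)^N$ choices of $A$ and of a profile.

As $N\ge16$, these probabilities, summed over all cases and both rates, total less than 1. So some graph satisfies both bounds. ∎

### Proof of Theorem 5

*Construction.* Let $b$ be a large integer, $|X|=b^{8b+2}$, $N=b^3|X|$ and $|Y|=Nb$. Let $W$ consist of classes $W_1,\dots,W_b$, each of size $N$. Independently for each class, partition $Y$ uniformly at random into $N$ sets of size $b$, and use these as the out-neighborhoods of the class. Join each source to each $v\in W_i$ independently with probability $b^{-8i}$.

The following three properties hold with probability $1-o(1)$ as $b\to\infty$.

*(a) Every inner account has in-degree at least $b$.* Each in-degree has mean at least $b^2$, so the failure probability is at most $Nb\,e^{-b^2/8}=o(1)$. This property gives $d\ge b/3$.

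*(b) For every $A$, outside one class there are fewer than $|X|$ accounts with $0<a_v(A)<2b$.* At most one index $i$ satisfies $b^{-5}<|A|b^{-8i}<b^2$. In every other class, Markov or Chernoff gives $\Pr[0<a_v(A)<2b]\le b^{-5}$. The failure probability is at most
$$2^{|X|}\binom{Nb}{|X|}b^{-5|X|}\le(2e/b)^{|X|}=o(1).$$

*(c) If $M'\subseteq W$, $1\le|M'|\le|X|$ and $C\subseteq Y$, then fewer than $3(|M'|+|C|)$ edges go from $M'$ to $C$.* Fix $x=|M'|/N\le b^{-3}$ and $j=|M'|+|C|$. An edge into $C$ is determined by its destination and its class, and there are at most $bj$ such pairs. Any $3j$ specified pairs all have their inner endpoint in $M'$ with probability at most $x^{3j}$. For these sizes, the failure probability is at most
$$\binom{2Nb}j\binom{bj}{3j}x^{3j}\le\Big(\frac{2eb}x\Big)^j(bx)^{3j}\le\Big(\frac{2e}{b^2}\Big)^j.$$
Summing over $j$ and over $|M'|\le j$ gives $o(1)$.

Fix a graph with all three properties, and take any $S=A\cup M\cup C$. At $\lambda=1$, a term of (1) is positive only if $0<a_v(A)<2b$, and it is always at most $c_v(C)$.

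The exceptional class of (b) contributes at most $|C|$, because each destination has one neighbor in it. By (b) and (c), the other classes contribute at most $3(|M|+|C|)$. Hence $\rho_\lambda\le\rho_1\le4$ for all $\lambda\ge1$.

The graph has at most $3b^{8b+6}$ accounts. Given a large $n$, take the largest $b$ for which this is at most $n$, and add isolated accounts. Then $b=\Theta(\log n/\log\log n)$ and $d\ge b/3$. ∎
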